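# Approximate compatibility and the RIP: optimal rates for sets of desirable gambles

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a stable version of the compatibility theorem based on the running intersection property (RIP). Consider $r$ unconditional coherent sets of desirable gambles whose sets of variables satisfy RIP and pairwise share at most $s$ variables. If they agree pairwise up to a fraction $\varepsilon$ of the oscillation of each gamble, then some coherent joint model agrees with all of them up to the fraction $\min\{(r-1)\varepsilon/2,\ s^2\varepsilon^{1/s}\}$. The coefficient $(r-1)/2$ is optimal for every $r$. Among bounds that do not depend on $r$, the exponent $1/s$ is optimal for every $s$. The root is due to imprecision: for linear previsions the error is at most $2s(s+2)\varepsilon$.

## 1 Introduction

The *marginal problem* asks whether several assessments, each about its own group of variables, are the marginals of a single model. They must at least agree on the variables they share. For probability measures on finite spaces, Vorob'ev [1] characterised the families of groups for which this is always enough, and Beeri et al. [2] did the same for database relations. In both cases the answer is the *running intersection property*; see [3] for a unified treatment.

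Miranda and Zaffalon [4, Proposition 1], [5] proved that RIP is also sufficient for coherent sets of desirable gambles on arbitrary spaces, and hence for coherent lower previsions. Casanova, Kohlas and Zaffalon [6] recovered this theorem within information algebras. Dąbrowska, Van Camp and Quaeghebeur [7] obtained its counterpart for sets of desirable gamble sets with a finite representation.

All these results assume that the agreement is exact, which can seldom be expected of assessments from different sources. There are procedures for correcting incoherent assessments, such as [8]. There are also error bounds for some precise models. Raghavendra and Steurer [9] repair almost consistent local distributions, at a cost that depends on the size of the spaces. Kim [10] extends approximately Markovian quantum marginals, with an error proportional to the size of the system. We know of no quantitative form of the RIP theorem for imprecise models.

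Here we give one, for unconditional assessments on arbitrary spaces. Under RIP, a pairwise discrepancy $\varepsilon$ among $r$ coherent sets of desirable gambles, any two of which share at most $s$ variables, leads to a global discrepancy of at most
$$\min\Big\{\frac{r-1}{2}\,\varepsilon,\ s^2\varepsilon^{1/s}\Big\}.$$
The case $\varepsilon=0$ is the theorem of [4]. The second term shows that errors cannot accumulate indefinitely, however many assessments there are. We prove that the coefficient in the first term and the exponent in the second are the best possible.

Section 2 fixes the notation. Section 3 states the main result, and Section 4 proves it by propagation in a join tree. Section 5 establishes its optimality and compares it with the precise case. We conclude in Section 6.

## 2 Preliminary concepts

### 2.1 Sets of desirable gambles and coherent lower previsions

Let $\mathcal X_1,\dots,\mathcal X_n$ be non-empty sets, $\mathcal X_S:=\times_{v\in S}\mathcal X_v$ and $\mathcal X^n:=\mathcal X_{\{1,\dots,n\}}$. *Gambles* are bounded real functions on $\mathcal X^n$. They form a linear space $\mathcal L$, and $\mathcal L^+$ consists of the non-zero non-negative ones. We write $\operatorname{osc}(f):=\sup f-\inf f$. The gambles that depend only on the variables in $S$ form a subspace $\mathcal K_S$, and $\mathcal K_S\cap\mathcal K_{S'}=\mathcal K_{S\cap S'}$.

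A set $\mathcal D\subseteq\mathcal K_S$ is *coherent relative to* $\mathcal K_S$ if it includes $\mathcal L^+\cap\mathcal K_S$, is closed under positive linear combinations and does not contain $0$. When $\mathcal K_S=\mathcal L$ we just call it coherent. Put $\mathcal D^0:=\mathcal D\cup\{0\}$. We shall often use that $\mathcal D+\mathcal D^0\subseteq\mathcal D$, and that both $\mathcal D$ and $\mathcal D^0$ are upward closed in $\mathcal K_S$.

A *linear prevision* is a linear functional $P$ with $P(f)\le\sup f$ for all $f$. A *coherent lower prevision* is a superadditive, positively homogeneous real functional $\underline P$ with $\underline P(f)\ge\inf f$ for all $f$. It is the pointwise minimum of the linear previsions that dominate it [11, Section 3.3]. Each coherent $\mathcal D$ induces the coherent lower prevision
$$\underline P(f)=\sup\{\mu: f-\mu\in\mathcal D\}.\tag{1}$$
Conversely, a coherent lower prevision on $\mathcal K_S$ is induced by its coherent set of *strictly desirable gambles* $\{f\in\mathcal K_S:\underline P(f)>0\text{ or }f\in\mathcal L^+\}$.

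### 2.2 RIP and join trees

Sets $S_1,\dots,S_r\subseteq\{1,\dots,n\}$ *satisfy RIP* if, after a suitable reordering, for each $i>1$ there is some $i^*<i$ with $S_i\cap\bigcup_{j<i}S_j\subseteq S_{i^*}$. This is equivalent [2] to the existence of a *join tree*: a tree on $\{1,\dots,r\}$ in which, for every variable $v$, the nodes $j$ with $v\in S_j$ are connected. We abbreviate $\mathcal K_j:=\mathcal K_{S_j}$.

We call *overlap depth* of the family the largest $m$ for which there are indices $j$ and $b_1,\dots,b_m\ne j$ with
$$\emptyset\ne S_j\cap S_{b_1}\subsetneq\dots\subsetneq S_j\cap S_{b_m}.$$
It is at most $\max_{i\ne j}|S_i\cap S_j|$, and it does not change if a variable is replaced by a block of variables.

## 3 Approximate compatibility of sets of desirable gambles

We regard two subjects as close if any common gamble that one of them finds desirable becomes desirable for the other after a small side payment.

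**Definition 1.** Let $\mathcal D,\mathcal D'$ be coherent relative to $\mathcal K_S,\mathcal K_{S'}$, respectively. They are *$\varepsilon$-compatible* if, for every $f\in\mathcal K_{S\cap S'}$,
$$f\in\mathcal D\Rightarrow f+\varepsilon\operatorname{osc}(f)\in\mathcal D'\qquad\text{and}\qquad f\in\mathcal D'\Rightarrow f+\varepsilon\operatorname{osc}(f)\in\mathcal D .$$
Coherent lower previsions $\underline P,\underline P'$ on $\mathcal K_S,\mathcal K_{S'}$ are *$\varepsilon$-compatible* if $|\underline P(f)-\underline P'(f)|\le\varepsilon\operatorname{osc}(f)$ for every $f\in\mathcal K_{S\cap S'}$. A family of models of either kind is *globally $\delta$-compatible* if some coherent model of the same kind on $\mathcal L$ is $\delta$-compatible with each of its members.

For $\varepsilon=\delta=0$ these are the notions of [4]. For lower previsions the definition uses the distance of Škulj and Hable [12], which reduces to the total variation distance for linear previsions. Our main result is the following.

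**Theorem 1.** *Let $S_1,\dots,S_r$ satisfy RIP, with a join tree of diameter $\Delta\le r-1$ and overlap depth at most $s$, where $s\ge1$ is an integer. Let $\mathcal D_j$ be coherent relative to $\mathcal K_j$ for every $j$, and let $\varepsilon\in[0,1]$. If $\mathcal D_1,\dots,\mathcal D_r$ are pairwise $\varepsilon$-compatible, then they are globally $\delta$-compatible for each of the values*

*(a) $\delta=\Delta\varepsilon/2$;*

*(b) $\delta=s^2\varepsilon^{1/s}$.*

*In (b), the joint $\mathcal D$ can be chosen so that $\mathcal D\cap\mathcal K_j\subseteq\mathcal D_j$ for every $j$.*

The last assertion means that the joint model adds no commitment to any of the local ones. The theorem is proved in Section 4. It carries over to lower previsions:

**Corollary 1.** *Let $S_1,\dots,S_r$, $\Delta$, $s$ and $\varepsilon$ be as in Theorem 1. Pairwise $\varepsilon$-compatible coherent lower previsions on $\mathcal K_1,\dots,\mathcal K_r$ are globally $\delta$-compatible for $\delta=\min\{\Delta\varepsilon/2,\ s^2\varepsilon^{1/s}\}$.*

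*Proof.* If $f\in\mathcal K_i\cap\mathcal K_j$ and $\underline P_i(f)>0$, then $\underline P_j(f+\varepsilon\operatorname{osc}(f))>0$. If $f\in\mathcal L^+$, then $f+\varepsilon\operatorname{osc}(f)\in\mathcal L^+$. So the sets of strictly desirable gambles are pairwise $\varepsilon$-compatible, and Theorem 1 applies to them. By Eq. (1), $\delta$-compatible sets induce $\delta$-compatible lower previsions. $\square$

The same argument transfers the lower bounds of Section 5 from lower previsions to sets of desirable gambles.

RIP cannot be dropped. Without it there are, on suitable finite spaces, pairwise compatible mass functions with no joint [1,3]. If a lower prevision is $\delta$-compatible with all of them, so is any linear prevision that dominates it, as we see by considering $f$ and $-f$. By compactness, they cannot be globally $\delta$-compatible for every $\delta>0$.

Some dependence on $r$ or $s$ is also unavoidable:

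*Example 1.* Let $U$ take values in $\{1,\dots,d\}$, and take a binary variable $Y_u$ for each binary word $u$ of length less than $d$. For $w\in\{0,1\}^d$, write $w|_l$ for its prefix of length $l$, and let $S_w$ consist of $U,Y_{w|_0},\dots,Y_{w|_{d-1}}$. These sets satisfy RIP in the lexicographic order.

Under $P_w$, let $U$ be uniform. Given $U=l$, let $Y_{w|_{l-1}}=w_l$ and let the other $Y$'s be $0$. If $w,w'$ first differ at position $l$, the marginals of $P_w,P_{w'}$ on their common variables differ only on the event $U=l$. Hence they are $1/d$-compatible.

Let $I_w$ be the indicator of $Y_{w|_{U-1}}=w_U$. Then $P_w(I_w)=1$, while the average of $I_w$ over $w$ is the constant $1/2$. By superadditivity, global $\delta$-compatibility requires $\delta\ge1/2$, however large $d$ is. ♦

## 4 Graphical representation and error propagation

### 4.1 Messages in a join tree

Let $T$ be a join tree for some sets $S'_1,\dots,S'_r$, rooted at a node $c$. For $j\neq c$ let $p(j)$ be the parent of $j$ and $\sigma_j:=S'_j\cap S'_{p(j)}$, and put $\sigma_c:=\emptyset$. Let $T_j$ consist of $j$ and its descendants. The *reach* $\rho(l)$ of a node $l$ is the number of nodes $j$ on the path from $l$ to $c$ with $\sigma_j\cap S'_l\ne\emptyset$. It is at most the distance $d(l,c)$.

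Given $h_j\in\mathcal K_{S'_j}$ for $j=1,\dots,r$, put $H_j:=\sum_{l\in T_j}h_l$ and consider the usual max-sum messages
$$m_j(x):=\sup\{H_j(y): y=x\text{ on }\sigma_j\}.$$
Then $m_j\in\mathcal K_{\sigma_j}$, and $m_c$ is the constant $\sup\sum_jh_j$.

**Lemma 1.** *For every $j$ and $x$,*
$$h_j(x)+\sum_{k:\,p(k)=j}m_k(x)=\sup\{H_j(y):y=x\text{ on }S'_j\}\le m_j(x).\tag{2}$$
*Moreover, $\sum_j\operatorname{osc}(m_j)\le\sum_l\rho(l)\operatorname{osc}(h_l)$.*

*Proof.* Let $k$ be a child of $j$. A variable that occurs both inside and outside $T_k$ belongs to $\sigma_k\subseteq S'_j$. So, once $y$ is fixed on $S'_j$, the gambles $H_k$ depend on disjoint sets of free variables, and the supremum of $H_k$ is $m_k(x)$. This gives the equality in (2). The inequality holds because $\sigma_j\subseteq S'_j$.

Changing $y$ on $\sigma_j$ only affects those $h_l$ for which $S'_l$ meets $\sigma_j$. Thus $\operatorname{osc}(m_j)$ is at most the sum of $\operatorname{osc}(h_l)$ over such $l\in T_j$. Now add over $j$. $\square$

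**Lemma 2.** *Let $\mathcal D_1,\dots,\mathcal D_r$ be pairwise $\varepsilon$-compatible, and let $T$ be a rooted join tree for sets $S'_j\subseteq S_j$. Suppose that $f_j\in\mathcal D_j^0\cap\mathcal K_{S'_j}$ are not all zero, and that $\sum_jf_j\le g$ with $g\in\mathcal K_{S'_i}$. Then*
$$g+\varepsilon\Big(\rho(i)\operatorname{osc}(g)+\sum_j\rho(j)\operatorname{osc}(f_j)\Big)\in\mathcal D_i .$$

*Proof.* Apply Lemma 1 to $h_i:=f_i-g$ and $h_j:=f_j$ for $j\ne i$. Then $m_c\le0$. For $j\neq c$ put $\varphi_{j,p(j)}:=m_j$ and $\varphi_{p(j),j}:=-m_j$. By (2), every node $j$ satisfies $h_j\le\sum_k\varphi_{j,k}$, where $k$ runs over the neighbours of $j$.

Now direct all edges towards $i$, and let $C(j)$ be the set of nodes with an edge into $j$. Put $\psi_k:=\varphi_{k,j}\in\mathcal K_k\cap\mathcal K_j$ for $k\in C(j)$, and $\psi_i:=g$. The inequalities above become
$$f_j+\sum_{k\in C(j)}\psi_k\le\psi_j .\tag{3}$$
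Define constants recursively by $\kappa_j:=\sum_{k\in C(j)}(\kappa_k+\varepsilon\operatorname{osc}(\psi_k))$.

We claim that $\psi_j+\kappa_j\in\mathcal D_j^0$, and that it lies in $\mathcal D_j$ if $f_l\ne0$ for some $l$ whose path to $i$ contains $j$. Assume this for all $k\in C(j)$. By $\varepsilon$-compatibility, $\psi_k+\kappa_k+\varepsilon\operatorname{osc}(\psi_k)$ belongs to $\mathcal D_j^0$, and it belongs to $\mathcal D_j$ when $\psi_k+\kappa_k\in\mathcal D_k$. Adding these gambles to $f_j$ and using (3) proves the claim for $j$.

Hence $g+\kappa_i\in\mathcal D_i$. Since $\kappa_i=\varepsilon\sum_j\operatorname{osc}(m_j)$, Lemma 1 completes the proof. $\square$

### 4.2 Shortening the tree

A variable may occur along a very long path of the tree, and then the reach is large. We shall reduce it by giving up a small random proportion of the assessments.

An *ancestor system of width $t$* assigns to each $j\in\{1,\dots,r\}$ a set $A(j)\subseteq\{1,\dots,j-1\}$ with at most $t$ elements, in such a way that
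$$b,b'\in A(j),\ b'<b\ \Longrightarrow\ b'\in A(b).\tag{4}$$
An *$A$-path* is a sequence $j_0,\dots,j_m$ with $j_{l+1}\in A(j_l)$ for all $l<m$.

The next lemma adapts the layering technique of Baker [13], in the iterated form that Dvořák and Sereni [14] use to reduce the treedepth of graphs of bounded treewidth.

**Lemma 3.** *Let $A$ be an ancestor system of width $t$, and let $a\ge2$ be an integer.*

*(a) There is a random set $W$ of nodes, with $\Pr(j\in W)\le t/a$ for all $j$, such that every $A$-path avoiding $W$ has at most $(a-1)^t$ nodes.*

*(b) If $t\ge1$, there is a random set $W$, with $\Pr(j\in W)\le(t-1)/a$ for all $j$, such that every $A$-path $j_0,\dots,j_m$ with $j_m\in A(j_0)$ and $j_1,\dots,j_m\notin W$ has $m\le2(a-1)^{t-1}$.*

*Proof.* We use induction on $t$. For $t=0$ take $W=\emptyset$.

Let $t\ge1$. Define levels by $\lambda(j):=0$ if $A(j)=\emptyset$, and $\lambda(j):=1+\lambda(\min A(j))$ otherwise. Then
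$$\lambda(j)-1\le\lambda(b)\le\lambda(j)\quad\text{for all }b\in A(j).\tag{5}$$
This is clear for $b_0:=\min A(j)$. For any other $b\in A(j)$, Eq. (4) gives $b_0\in A(b)$, so by induction on $j$ we have $\lambda(b)\in\{\lambda(b_0),\lambda(b_0)+1\}$, which is (5).

The sets $A'(j):=\{b\in A(j):\lambda(b)=\lambda(j)\}$ satisfy (4) and omit $\min A(j)$. They therefore form an ancestor system of width $t-1$. Let $W'$ be the random set that (a) provides for $A'$.

For (a), add to $W'$ all nodes whose level has a given residue modulo $a$, chosen uniformly at random. By (5), an $A$-path avoiding the resulting set visits at most $a-1$ levels. Its part in each level is an $A'$-path avoiding $W'$, so it has at most $(a-1)^t$ nodes in all.

For (b), take $W=W'$. By (5), the levels of $j_1,\dots,j_m$ are non-increasing and belong to $\{\lambda(j_0),\lambda(j_0)-1\}$. So these nodes form at most two $A'$-paths avoiding $W'$. $\square$

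A rooted join tree for $S_1,\dots,S_r$ yields an ancestor system. Number the nodes so that ancestors precede descendants. For $v\in\bigcup_jS_j$, let $\tau(v)$ be the node closest to the root whose set contains $v$, and put
$$A(j):=\{\tau(v):v\in S_j\}\setminus\{j\}.$$
All elements of $A(j)$ are ancestors of $j$. By the join tree property,
$$S_j\cap S_b=\{v\in S_j:\tau(v)\le b\}\quad\text{for all }b\in A(j).\tag{6}$$
This implies (4). The sets in (6) are non-empty and strictly increasing in $b$, so $|A(j)|$ is at most the overlap depth.

### 4.3 Proof of Theorem 1

Let $\mathcal D$ consist of $\mathcal L^+$ and of all gambles $g$ such that
$$g\ge\sum_j\big(f_j+\delta\operatorname{osc}(f_j)\big)\quad\text{for some }f_j\in\mathcal D_j^0,\text{ not all zero}.\tag{7}$$
Since the oscillation is sublinear, $\mathcal D$ is closed under positive linear combinations. It contains $f+\delta\operatorname{osc}(f)$ for every $f\in\mathcal D_j$.

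It therefore suffices to prove that $g+\delta\operatorname{osc}(g)\in\mathcal D_i$ for all $i$ and all $g\in\mathcal D\cap\mathcal K_i$. Indeed, this also excludes $g=0$, so that $\mathcal D$ is coherent. The assertion is trivial for $g\in\mathcal L^+$. Fix then $g\in\mathcal K_i$ satisfying (7), and put $F:=\sum_j\operatorname{osc}(f_j)$.

(a) A tree of diameter $\Delta$ has central nodes $c,c'$, equal if $\Delta$ is even, with $d(j,c)+d(j,c')\le\Delta$ for all $j$. So, with one of them as the root,
$$\rho(i)\operatorname{osc}(g)+\sum_j\rho(j)\operatorname{osc}(f_j)\le\frac\Delta2\big(\operatorname{osc}(g)+F\big).$$
Lemma 2, applied to $S'_j=S_j$ and the gamble $g-\delta F$, gives $g+\delta\operatorname{osc}(g)\in\mathcal D_i$.

(b) By (a) we may assume $\varepsilon>0$. Root the join tree at $i$, renumber the nodes as above so that $i=1$, and let $A$ be the associated ancestor system, of width $s$. Put $a:=\lfloor\varepsilon^{-1/s}\rfloor+1$, and take $W$ from Lemma 3(b).

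The paths described there have length at most $L$, where $L:=2(a-1)^{s-1}$ if $s\ge2$. If $s=1$ we can take $L:=1$, since then $A(j_0)=\{j_1\}$. Put $\alpha:=s(s-1)/a$. From $a-1\le\varepsilon^{-1/s}<a$ we get
$$\alpha+\varepsilon L\le s^2\varepsilon^{1/s}=\delta.\tag{8}$$
Each node belongs to $B:=\{j:A(j)\cap W\neq\emptyset\}$ with probability at most $\alpha$. Fix a realisation of $W$ for which $\sum_{j\in B}\operatorname{osc}(f_j)\le\alpha F$.

Define
$$S'_j:=\{v\in S_j:\tau(v)=j\text{ or }\tau(v)\notin W\}.$$
Then $S'_j=S_j$ for $j\notin B$, and in particular for $j=1$. Form a new tree, rooted at $1$, in which the parent of $j>1$ is $p'(j):=\max(A(j)\setminus W)$, or $1$ if this set is empty.

If $v\in S'_j$ and $\tau(v)\ne j$, then $\tau(v)\in A(j)\setminus W$. Hence $\tau(v)\le p'(j)$, and $v\in S'_{p'(j)}$ by (6). Iterating, the new tree leads from $j$ to $\tau(v)$ through sets that contain $v$. So it is a join tree for $S'_1,\dots,S'_r$. The route from $j$ to $\tau(v)$ is an $A$-path as in Lemma 3(b), and $v$ occurs in no set with index below $\tau(v)$. Therefore $\rho(j)\le L$ for all $j$ in the new tree, while $\rho(1)=0$.

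Let $f'_j:=f_j$ for $j\notin B$, and let $f'_j$ be the constant $\sup f_j$ for $j\in B$. By upward closure, $f'_j\in\mathcal D_j^0\cap\mathcal K_{S'_j}$, and these gambles are not all zero. Moreover,
$$\sum_jf'_j\le\sum_jf_j+\alpha F\le g-(\delta-\alpha)F .$$
Lemma 2 gives $g-(\delta-\alpha-\varepsilon L)F\in\mathcal D_1$, and so $g\in\mathcal D_1$ by (8). This proves (b) and the last assertion of the theorem. $\square$

## 5 Optimality of the bounds

### 5.1 Lower previsions defined by costs

Both lower bounds come from one construction. Consider sets $R_1,\dots,R_r$ of variables with finite spaces, and let $S_j$ consist of $R_j$ and one further variable $Z$, common to all $j$, with values in $\{0,1\}$. Take *costs* $c_j:\mathcal X_{R_j}\to[0,1]$ such that:

**(C)** for all $i\ne j$ and $x\in\mathcal X_{R_i}$, some $y\in\mathcal X_{R_j}$ agrees with $x$ on $R_i\cap R_j$ and satisfies $c_j(y)\le c_i(x)+\varepsilon$.

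The assessment that $Z=1$ has probability at least $c_j(x)$ given $x$ corresponds to the coherent lower prevision
$$\underline P_j(f):=\min\{\theta f(x,1)+(1-\theta)f(x,0):x\in\mathcal X_{R_j},\ c_j(x)\le\theta\le1\}.$$

**Lemma 4.** *Under (C), $\underline P_1,\dots,\underline P_r$ are pairwise $\varepsilon$-compatible. If they are globally $\delta$-compatible and $c_1(x^\circ)=0$, then there is a probability $Q$ on the joint space such that*

*(i) $Q(Z=1\text{ or }X_{R_1}\ne x^\circ)\le\delta$;*

*(ii) $Q(u)\le\delta(2+\max u)$ for every $j$ and every gamble $u$ on $\mathcal X_{R_j}$ with $0\le u\le c_j$.*

*Proof.* Let $f\in\mathcal K_i\cap\mathcal K_j$, and let $(x,\theta)$ attain $\underline P_i(f)$. With $y$ given by (C), the pair $(y,\min\{1,\theta+\varepsilon\})$ is admissible for $\underline P_j$. Hence $\underline P_j(f)\le\underline P_i(f)+\varepsilon\operatorname{osc}(f)$, and the roles of $i,j$ can be exchanged.

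Let $\underline P$ be a $\delta$-compatible joint, and let $I$ be the indicator of the event in (i). Since $\underline P_1(I)=0$, there is a linear prevision $Q\ge\underline P$ with $Q(I)=\underline P(I)\le\delta$. In (ii) we have $\underline P_j(Z-u)\ge0$, so $Q(Z-u)\ge-\delta(1+\max u)$. Together with $Q(Z)\le\delta$, this gives the result. $\square$

We begin with the coefficient in Theorem 1(a).

**Proposition 1.** *Let $r\ge2$ and $0<\eta:=(r-1)\varepsilon\le1$. There are $r$ sets of three binary variables satisfying RIP, and pairwise $\varepsilon$-compatible coherent lower previsions on them, whose global $\delta$-compatibility requires*
$$\delta\ge\frac{\eta}{2+(3r+1)\eta}.$$

*Proof.* Take binary variables $X_1,\dots,X_{r+1}$ and $R_j:=\{j,j+1\}$, so that the path $1,\dots,r$ is a join tree. Let
$$c_j(0,0):=(j-1)\varepsilon,\qquad c_j(1,1):=0,\qquad c_j(0,1)=c_j(1,0):=1.$$
To verify (C), let both coordinates of $y$ equal the shared coordinate of $x$ if $|i-j|=1$, and take $y=(1,1)$ otherwise.

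Apply Lemma 4 with $x^\circ=(0,0)$. By (ii), $Q(X_j\ne X_{j+1})\le3\delta$ for all $j$. With (i), this yields $Q(X_{r+1}=1)\le3r\delta$. Since $0\le\eta(1-X_{r+1})\le c_r$, (ii) now gives $\eta(1-3r\delta)\le\delta(2+\eta)$. $\square$

As $\varepsilon\to0$, this bound is asymptotic to $(r-1)\varepsilon/2=\Delta\varepsilon/2$. So no smaller coefficient is valid for any $r\geq 2$. We turn to the exponent in Theorem 1(b).

**Theorem 2.** *Let $s\ge1$ be an integer and $\varepsilon\in(0,1)$. There is a finite family satisfying RIP, with finite possibility spaces and $|S_i\cap S_j|\le s$ for $i\ne j$, and there are pairwise $\varepsilon$-compatible coherent lower previsions on it, whose global $\delta$-compatibility requires*
$$\delta\ge\frac{\varepsilon^{1/s}}{8s}.$$

The costs will be counters. A single step from one set to any other raises them by at most one, but a joint configuration must either let them grow on $s-1$ nested scales or violate many constraints. The nesting is inspired by the treedepth lower bounds in [14].

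*Proof.* For $s=1$, two probabilities on one binary variable at distance $\varepsilon$ require $\delta\ge\varepsilon/2$. Let $s\ge2$, and put
$$t:=s-1,\qquad a:=\lceil\varepsilon^{-1/s}\rceil,\qquad N:=a^t,\qquad M:=4taNs.$$

*Step 1: the sets.* Both the variables (other than $Z$) and the sets are indexed by the collection $V$ of words of length at most $N$ over $\{1,\dots,M\}$. For the empty word $o$ let $R_o:=\{o\}$. For a word $w$ of length $p\ge1$, let $R_w$ consist of $w$ and its prefixes of lengths
$$a^l\lfloor(p-1)/a^l\rfloor,\qquad l=0,\dots,t-1.$$
Each of these lengths equals $p-1$ or $a^l\lfloor(p-2)/a^l\rfloor$. Hence $R_w\setminus\{w\}\subseteq R_{w^-}$, where $w^-$ is the prefix of length $p-1$. Also, $w\notin R_{w'}$ if $w'\ne w$ is no longer than $w$. So the sets $S_w$, ordered by length, satisfy RIP, and any two share at most $t+1=s$ variables.

*Step 2: the costs.* The variable $v$ takes values $(\nu_v,\beta_v)\in\{0,\dots,\lceil1/\varepsilon\rceil\}\times V$. Call a configuration *orderly on $R_w$* if
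$$\nu_u\le\nu_v\ \Longrightarrow\ u\in R_{\beta_v}\qquad\text{for all }u,v\in R_w .$$
Let $c_w:=\min\{1,\varepsilon\max_{v\in R_w}\nu_v\}$ on orderly configurations, and $c_w:=1$ on the others.

We check (C) for $x\in\mathcal X_{R_w}$ and another word $w'$. If $c_w(x)=1$, any $y$ that agrees with $x$ will do. Otherwise $x$ is orderly, and its largest counter $k$ satisfies $k<1/\varepsilon$. Let $y$ agree with $x$ on $R_w\cap R_{w'}$, and give every new variable of $R_{w'}$ the value $(k+1,w')$.

This $y$ is orderly. If $v$ is new, then $R_{\beta_v}=R_{w'}$ contains $u$. If $v$ is old and $\nu_u\le\nu_v$, then $u$ is old too, and the condition is inherited from $x$. Thus $c_{w'}(y)\le c_w(x)+\varepsilon$.

Since $c_o(0,o)=0$, Lemma 4 shows that global $\delta$-compatibility yields a probability $Q$ with $Q(c_w)\le3\delta$ for all $w\in V$.

*Step 3: a random branch.* Draw a configuration $x$ from $Q$ and, independently, a uniform word $\omega$ of length $N$. Let $\omega^p$ be its prefix of length $p$, and $\mu_p:=\nu_{\omega^p}$. Call $p\in\{1,\dots,N\}$ *bad* if $x$ is not orderly on $R_{\omega^p}$, or if $\omega^p\in R_{\beta_{\omega^q}}$ for some $q<p$.

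The first event has probability at most $3\delta$. Given $x$ and $\omega^{p-1}$, the second occurs for at most $Ns$ of the $M$ equally likely values of $\omega^p$. Hence
$$\Pr(p\text{ is bad})\le3\delta+\frac1{4ta}.\tag{9}$$
If $l<t$ and $a^l$ divides $p$, then $\omega^{p-a^l}\in R_{\omega^p}$. The definition of orderliness, with $u=\omega^p$ and $v=\omega^{p-a^l}$, shows that in this case
$$p\text{ is not bad}\ \Longrightarrow\ \mu_p-\mu_{p-a^l}\ge1.\tag{10}$$

*Step 4: growth of the counters.* For $0\le l\le t$, an *$l$-block* is an interval of integers $I=(e-a^l,e]\subseteq(0,N]$ such that $a^l$ divides $e$. If $l\ge1$, it splits into $a$ blocks of level $l-1$, and we call it *clean* if none of their right endpoints is bad.

Put $\Gamma(I):=1$ for $l=0$. For $l\ge1$, let $\Gamma(I)$ be the sum of $\Gamma$ over the $a$ sub-blocks if $I$ is clean, and $0$ otherwise. We claim that
$$\mu_e-\mu_{e-a^l}\ge\Gamma(I)$$
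whenever $I$ is clean, and also whenever $l<t$ and $e$ is not bad. We use induction on $l$. If $I$ is clean, add the inequalities for its sub-blocks. In the remaining cases $\Gamma(I)\le1$, and (10) applies.

Let $G:=\Gamma((0,N])$. Then $\mu_N\ge G$: this follows from the claim if $(0,N]$ is clean, and otherwise $G=0$. Now $G$ counts the positions for which all the $t$ blocks of positive level containing them are clean. By (9) and the union bound,
$$\mathbb E[G]\ge N\Big(1-ta\Big(3\delta+\frac1{4ta}\Big)\Big)=N\Big(\frac34-3ta\delta\Big).$$
As $\varepsilon\ge a^{-s}=1/(aN)$ and $G\le N$, we have $c_\omega(x)\ge\min\{1,\varepsilon\mu_N\}\ge G/(aN)$. Taking expectations,
$$3\delta\ge\frac{3}{4a}-3t\delta.$$
Thus $\delta\ge1/(4as)$, and the result follows from $a\le2\varepsilon^{-1/s}$. $\square$

### 5.2 The precise case

Nothing like Theorem 2 can happen with linear previsions. The reason is that a linear prevision allows us to split a message into parts and to transfer each part separately.

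**Proposition 2.** *Let $S_1,\dots,S_r$ satisfy RIP with overlap depth at most $s$, and let $P_1,\dots,P_r$ be pairwise $\varepsilon$-compatible linear previsions on $\mathcal K_1,\dots,\mathcal K_r$. Then some linear prevision on $\mathcal L$ is $\delta$-compatible with each of them, for $\delta=2s(s+2)\varepsilon$.*

*Proof.* We first show that, for all $h_j\in\mathcal K_j$,
$$\sum_jP_j(h_j)\le\sup\sum_jh_j+\delta\sum_j\operatorname{osc}(h_j).\tag{11}$$
Take a join tree rooted at $1$, with $\tau$ and $A$ as in Section 4.2. Let $m_j$ be the messages of Section 4.1, and put $u_j:=m_j-\sum_{k:\,p(k)=j}m_k\in\mathcal K_j$. Then $\sum_ju_j=m_1=\sup\sum_jh_j$.

By (2), $u_j-h_j$ is the increase in the supremum of $H_j$ obtained by freeing the variables in $S_j\setminus\sigma_j$. These are the variables with $\tau(v)=j$. Hence
$$0\le u_j-h_j\le\operatorname{osc}(h_j)+\sum_{l:\,j\in A(l)}\operatorname{osc}(h_l),$$
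and so $\sum_j\operatorname{osc}(u_j)\le(s+2)\sum_j\operatorname{osc}(h_j)$.

Fix $x^\circ\in\mathcal X^n$. For $b=0,\dots,r$, let $x^{(b)}$ agree with $x$ on the variables with $\tau(v)\le b$, and with $x^\circ$ elsewhere. Put $u_{j,b}(x):=u_j(x^{(b)})-u_j(x^{(b-1)})$ for $b\ge1$. Then
$$u_j=u_j(x^\circ)+\sum_bu_{j,b},\qquad\sum_ju_{j,b}=0,\qquad\operatorname{osc}(u_{j,b})\le2\operatorname{osc}(u_j).$$
Moreover, $u_{j,b}=0$ unless $b\in A(j)\cup\{j\}$, and $u_{j,b}\in\mathcal K_j\cap\mathcal K_b$ by (6). Replacing $P_j(u_{j,b})$ by $P_b(u_{j,b})$ for $b\in A(j)$, we obtain
$$\sum_jP_j(h_j)\le\sum_jP_j(u_j)\le m_1+\sum_bP_b\Big(\sum_ju_{j,b}\Big)+2s\varepsilon\sum_j\operatorname{osc}(u_j).$$
The middle term on the right vanishes, and (11) follows.

Now define
$$\Phi(g):=\inf\Big\{\sup\Big(g+\sum_jh_j\Big)-\sum_jP_j(h_j)+\delta\sum_j\operatorname{osc}(h_j):h_j\in\mathcal K_j\Big\}.$$
By (11), $\inf g\le\Phi(g)\le\sup g$, and $\Phi$ is sublinear. The Hahn–Banach theorem gives a linear functional $P\le\Phi$, which is then a linear prevision. For $f\in\mathcal K_j$, choosing $h_j=-f$ and the other $h_l=0$ yields $P(f)\le P_j(f)+\delta\operatorname{osc}(f)$. Applying this also to $-f$ completes the proof. $\square$

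## 6 Conclusions

Under RIP, the passage from pairwise to global compatibility of unconditional assessments is stable, and for bounded overlaps it is stable uniformly in the number of assessments. When any two sets share at most $s$ variables and $0<\varepsilon<1$, the worst-case global error lies between $\varepsilon^{1/s}/(8s)$ and $s^2\varepsilon^{1/s}$, both for sets of desirable gambles and for coherent lower previsions. For linear previsions it is at most $2s(s+2)\varepsilon$. So exact compatibility behaves in the same way in the precise and imprecise theories, while approximate compatibility does not once $s\ge2$.

We have not determined the best factor in front of $\varepsilon^{1/s}$ as a function of $s$. Stability for the conditional assessments of [4,5], and for the sets of desirable gamble sets of [7], is not covered by our results.

## References

1. Vorob'ev, N.N.: Consistent families of measures and their extensions. Theory of Probability and its Applications **7**(2) (1962) 147–163
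2. Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the desirability of acyclic database schemes. Journal of the ACM **30** (1983) 479–513
3. Atserias, A., Kolaitis, P.G.: Consistency, acyclicity, and positive semirings. arXiv:2009.09488 (2020)
4. Miranda, E., Zaffalon, M.: Compatibility, coherence and the RIP. In: Uncertainty Modelling in Data Science (SMPS 2018), Springer
5. Miranda, E., Zaffalon, M.: Compatibility, desirability, and the running intersection property. Artificial Intelligence **283** (2020) 103274
6. Casanova, A., Kohlas, J., Zaffalon, M.: Information algebras in the theory of imprecise probabilities. arXiv:2102.13368 (2021)
7. Dąbrowska, J., Van Camp, A., Quaeghebeur, E.: The marginal problem for sets of desirable gamble sets. In: ISIPTA 2025, Proceedings of Machine Learning Research **290** (2025) 103–114
8. Capotorti, A., Vantaggi, B.: Incoherence correction strategies in statistical matching. In: Proceedings of ISIPTA 2011, Innsbruck (2011)
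9. Raghavendra, P., Steurer, D.: Integrality gaps for strong SDP relaxations of Unique Games. In: Proceedings of FOCS 2009, IEEE (2009)
10. Kim, I.H.: Markovian marginals. arXiv:1609.08579 (2016)
11. Walley, P.: Statistical Reasoning with Imprecise Probabilities. Chapman and Hall, London (1991)
12. Škulj, D., Hable, R.: Coefficients of ergodicity for Markov chains with uncertain parameters. Metrika **76** (2013) 107–133
13. Baker, B.S.: Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM **41**(1) (1994) 153–180
14. Dvořák, Z., Sereni, J.-S.: On fractional fragility rates of graph classes. arXiv:1907.12634 (2019)
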